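# On the Size of the Region in Which Zero Variables Are Identified

Claude

*Autonomous unpublished manuscript*

**Abstract:** The indicator of Facchinei, Fischer and Kanzow finds the zero variables of a linear complementarity problem by comparing each variable with a power ρ^α of a residual. We determine how well the radius ε\* of its region of correct identification can be predicted from the data. The problems considered are degenerate and normalized by ‖M‖ ≤ 1, and α ∈ (0,1) is a fixed rational number. For symmetric positive definite M and α > 1/2, the number log(1/ε\*) can be estimated in polynomial time within the factor (2α²+2α−1)/(2α²+α−1), up to an additive O(log n). No smaller factor is possible unless P = NP. For symmetric positive definite M and α ≤ 1/2, it is NP-hard to distinguish an inverse polynomial radius from a radius 2^{−Ω(√n)}. For triangular P-matrices the latter statement holds for every α.

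**Key Words:** Linear complementarity problem, identification of zero variables, indicator function, degeneracy, error bound, hardness of approximation.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a pair $z=(x,y)$ with
$$y=Mx+q,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0 .$$
Our matrices will be P-matrices. They are therefore column sufficient, and there is exactly one solution $z^*=(x^*,y^*)$, see [1]. It splits the indices into
$$\mathcal B:=\{i\mid x_i^*>0\},\qquad \mathcal N:=\{i\mid y_i^*>0\},\qquad \mathcal J:=\{i\mid x_i^*=y_i^*=0\}.$$
Unless stated otherwise, we assume that
$$M\text{ is a P-matrix},\qquad \|M\|\le1,\qquad \mathcal J\ne\emptyset. \tag{1}$$

Facchinei, Fischer and Kanzow [3], building on [2], recover these sets from a nearby point as follows. Fix $\alpha\in(0,1)$ and $\theta\in(0,1/2)$, and let $\rho(z):=\|\min\{x,y\}\|$. Put $S(\xi,z):=\xi/(\xi-\rho(z)^\alpha)$, with value 0 if the denominator vanishes. An index $i$ is assigned to $\mathcal B$ if $S(x_i,z)\ge1-\theta$, to $\mathcal N$ if $S(y_i,z)\ge1-\theta$, and to $\mathcal J$ if both values are at most $\theta$.

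Let $2\delta$ be the minimum of 1 and the positive components of $z^*$. For $\varepsilon\le\delta$ put
$$\mathcal Z_\varepsilon:=\{z=(x,Mx+q)\mid \|z-z^*\|\le\varepsilon\}.$$
This is the set $\mathcal Z_\varepsilon$ of [3] with infeasibility parameter $\eta=0$; for $\eta>0$ see Remark 5.2. We define the *radius of identification* and the corresponding number of binary digits by
$$\varepsilon^*:=\sup\{\varepsilon\le\delta\mid\text{the three estimates are correct on }\mathcal Z_\varepsilon\},\qquad \Lambda:=\log_2(1/\varepsilon^*).$$

Theorem 2.5 of [3] says that $\varepsilon^*>0$. In Section 4 of that paper the authors single out the size of this region as the main measure of quality of an indicator. They remark that theoretical results on it appear difficult to obtain. Our aim is to find out how far their theorem can be made quantitative by a bound that can be evaluated efficiently.

We say that an algorithm *predicts $\Lambda$ with ratio $r\ge1$* on a class of problems with rational data if, for some constant $c$, it always returns a number $\hat\Lambda$ with
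$$\hat\Lambda\le\Lambda\le r\hat\Lambda+c\log_2(2n).$$

**Theorem 1.1** *Fix a rational $\alpha\in(0,1)$ and $\theta\in(0,1/2)$, and consider problems with rational data satisfying (1). There is a constant $c>0$ such that the following statements hold.*

*(i) Let $\alpha>1/2$. For symmetric positive definite $M$, the number $\Lambda$ can be predicted in polynomial time with ratio*
$$r(\alpha):=\frac{2\alpha^2+2\alpha-1}{2\alpha^2+\alpha-1},$$
*and with no smaller ratio unless P = NP.*

*(ii) Let $\alpha\le1/2$. For symmetric positive definite $M$, it is NP-hard to distinguish $\varepsilon^*\ge n^{-c}$ from $\varepsilon^*\le2^{-\sqrt n/c}$. In particular, no constant ratio is attainable in polynomial time unless P = NP.*

*(iii) Let $\alpha$ be arbitrary. For triangular $M$, it is NP-hard to distinguish $\varepsilon^*\ge n^{-c}$ from $\varepsilon^*\le2^{-n/c}$.*

*The hardness statements remain true if $z^*$ is given, has components in $\{0,1\}$, and only points $z\ge0$ are admitted in $\mathcal Z_\varepsilon$.*

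The ratio $r(\alpha)$ tends to $3/2$ as $\alpha\to1$ and has a pole at $\alpha=1/2$. This is the exponent recommended in [3] on the basis of convergence rates. The problems in (i) and (ii) are strictly convex quadratic programs with sign constraints. They can be solved in polynomial time, so the difficulty lies entirely in telling how close to the solution the indicator becomes reliable.

Earlier identification results give sufficient conditions. Examples are the neighborhood theorems in [2, 3, 11] and the explicit thresholds near the central path in [6]. On the complexity side, Hoffman constants are hard to approximate [7, 13], although a computable upper bound is available for homogeneous systems [12]. Hardness is also known for the condition number of absolute value equations [14] and for Lipschitz constants of parametric quadratic programs [10]. These hardness results concern constants that are uniform over right-hand sides or parameters. The radius $\varepsilon^*$ belongs to a single known solution, and we are not aware of earlier results on its approximability.

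The combinatorial input of our reductions is not new. It is the hardness of testing whether a signed sum of functions $(h^Ts)_+$ takes a positive value [4, 9]. Our contributions are the amplification of this test inside a convex quadratic program and the matching algorithm.

Section 2 expresses the radius through an error bound constant. It also shows that the dependence on this constant is optimal among rules that use the same information and have a comparable radius on nondegenerate problems. Section 3 contains the algorithm, Sections 4 and 5 the lower bounds, and Section 6 some closing remarks.

The norm $\|\cdot\|$ is Euclidean, $e$ is the vector of ones and $e_i$ is the $i$-th unit vector. We put $a_+:=\max\{a,0\}$ and $a_-:=(-a)_+$. We write $a\lesssim b$ if $a\le(2n)^cb$ with $c$ depending only on $\alpha$ and $\theta$.

## 2 The Radius of Identification

In this section we determine $\varepsilon^*$ up to a constant factor. For $w\in\mathbb R^n$ let $z(w):=z^*+(w,Mw)$, and define
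$$R(w)_{\mathcal B}:=(Mw)_{\mathcal B},\qquad R(w)_{\mathcal N}:=w_{\mathcal N},\qquad R(w)_{\mathcal J}:=\min\{w_{\mathcal J},(Mw)_{\mathcal J}\},$$
$$t(w):=\max_{j\in\mathcal J}\max\{|w_j|,|(Mw)_j|\}.$$
Then $\|R(w)\|\le\|z(w)-z^*\|\le\sqrt2\|w\|$, and $\rho(z(w))=\|R(w)\|$ whenever $z(w)\in\mathcal Z_\delta$. Both $R$ and $t$ are continuous and positively homogeneous. Since the solution is unique, $R(w)\ne0$ for $w\ne0$. We may therefore set
$$K(w):=\frac{t(w)}{\|R(w)\|^\alpha\|w\|^{1-\alpha}},\qquad K:=\max_{w\ne0}K(w).$$
Taking $w=-e_j$ with $j\in\mathcal J$ shows that $K\ge2^{-\alpha/2}>1/2$.

**Proposition 2.1** *It holds that*
$$\min\Big\{\delta^{1/\alpha},\Big(\frac{\theta}{2K}\Big)^{1/(1-\alpha)}\Big\}\le\varepsilon^*\le\sqrt2\min\Big\{(3\delta)^{1/\alpha},\Big(\frac2K\Big)^{1/(1-\alpha)}\Big\}.$$
*Moreover, if $\varepsilon:=\sqrt2(2/K(w))^{1/(1-\alpha)}\le\delta$, then the identification fails at a point $z(\lambda w)\in\mathcal Z_\varepsilon$ with $\lambda>0$.*

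**Proof.** Write $\rho=\rho(z)$ and $\tau=\rho^\alpha$. We have $S(\xi,z)\ge1$ for $\xi>\tau$, and $S(\xi,z)\le\theta$ for $-\theta\tau\le\xi\le\tau$.

Let $\|z(w)-z^*\|$ be smaller than the claimed lower bound. The variables that are positive at $z^*$ are at least $\delta>\tau$. Their complementary variables have modulus at most $\rho=\rho^{1-\alpha}\tau\le\theta\tau$. The remaining variables have modulus at most $t(w)\le K\|w\|^{1-\alpha}\tau\le\theta\tau$. Hence all estimates are correct.

For the last assertion, choose $\lambda$ with $\|\lambda w\|^{1-\alpha}=2/K(w)$. At $z(\lambda w)\in\mathcal Z_\varepsilon$ we have $t(\lambda w)=2\tau>\rho$. No variable is smaller than $-\rho$, so a variable with index in $\mathcal J$ equals $2\tau$. This index is misclassified. The upper bound involving $K$ follows.

Finally, suppose that $\sqrt2(3\delta)^{1/\alpha}<\delta$; otherwise nothing is left to prove. Then $\delta<1/2$, so some component of $z^*$ equals $2\delta$. For $w=-(3\delta)^{1/\alpha}e_j$ with $j\in\mathcal J$, this component of $z(w)$ lies in $[\delta,3\delta]$, while $\tau\ge3\delta$. It is not recognized as positive. □

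Consequently,
$$\Lambda=\max\Big\{\frac{\log_2(1/\delta)}{\alpha},\ \frac{\log_2K}{1-\alpha}\Big\}+O(1). \tag{2}$$

The constant $K$ is not tied to the particular formula for $S$. By a *pointwise rule* we mean any map $\Psi$ that classifies index $i$ from the three numbers $x_i,y_i,\rho(z)$. Its radius is defined like $\varepsilon^*$. The first part of the proof above shows that the rule of [3] satisfies the hypothesis of the next result.

**Proposition 2.2** *Let $c_0>0$. Suppose that a pointwise rule is correct within distance $c_0\delta^{1/\alpha}$ of the solution of every problem with $n=2$, $M=I$ and $\mathcal J=\emptyset$. Then its radius on every problem satisfying (1) is at most $c_1K^{-1/(1-\alpha)}$, where $c_1$ depends only on $c_0$ and $\alpha$.*

**Proof.** Choose $C\ge2$ with $\sqrt2\,C^{-1/\alpha}\le c_04^{-1/\alpha}$. Take $w$ with $K(w)=K$ and $\|w\|^{1-\alpha}=C/K$. We may assume that $\sqrt2\|w\|\le\delta$, and we show that the rule fails at $z(w)$.

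At this point $t:=t(w)=C\rho^\alpha$ lies in $[2\rho,1/2]$. So there is $j\in\mathcal J$ with, say, $x_j=t$ and $|y_j|\le\rho$; the case $y_j=t$ is symmetric. The problem with $M=I$ and $q=-(t-y_j,1)$ is nondegenerate, and its parameter $\delta$ is at least $t/4$. Let $\omega:=(\rho^2-y_j^2)^{1/2}$. For that problem, the point with $x$-part $(t,1+\omega)$ and $y$-part $(y_j,\omega)$ has residual $\rho$. Its distance from the solution is $\sqrt2\rho\le c_0(t/4)^{1/\alpha}$. Therefore $\Psi(t,y_j,\rho)=\mathcal B$, which is wrong at $z(w)$. □

## 3 Estimating the Radius

Throughout this section $M$ is symmetric and positive definite. We bound $K$ by means of two quantities that can be obtained from convex quadratic programs. Let
$$\mathcal C:=\{w\mid w_{\mathcal N}=0,\ w_{\mathcal J}\ge0\},\qquad M_\kappa:=M+\kappa I,\qquad \|w\|_\kappa^2:=w^TM_\kappa w .$$
A vector $w\in\mathcal C$ minimizes $\frac12\xi^TM\xi+p^T\xi$ over $\xi\in\mathcal C$ if and only if
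$$(Mw+p)_{\mathcal B}=0,\qquad \min\{w_{\mathcal J},(Mw+p)_{\mathcal J}\}=0. \tag{3}$$
In that case $\|R(w)\|\le\|p\|$. For $\kappa>0$ consider the proximal map
$$\Pi_\kappa(b):=\operatorname*{argmin}_{\xi\in\mathcal C}\ \tfrac12\xi^TM\xi+\tfrac\kappa2\|\xi-b\|^2 .$$
The vector $w=\Pi_\kappa(b)$ is characterized by (3) with $p=\kappa(w-b)$. Thus $\kappa w^T(b-w)=w^TMw\ge0$, and so
$$\|w\|\le\|b\|,\qquad \|R(w)\|\le\kappa\|b-w\|\le\kappa\|b\|. \tag{4}$$

Let $\mathcal D:=\{1,1/2,\dots,2^{-N}\}$, where $N\ge0$ is the least integer with $2^{-N}\le\det M$. Note that $\det M\le\lambda_{\min}(M)$. We define
$$K_0:=\max\Big\{1,\ \max_{\kappa\in\mathcal D,\ 1\le i\le n}\kappa^{-\alpha}\,t\big(\Pi_\kappa(\pm e_i)\big)\Big\},$$
$$G(\kappa):=\max\{w_j\mid j\in\mathcal J,\ w\in\mathcal C,\ \|w\|_\kappa\le1\},\qquad G:=G(0)\ge1 .$$

**Lemma 3.1** *It holds that $K_0/2\le K\lesssim GK_0$.*

**Proof.** The left inequality follows from (4) and $K>1/2$. For the right one we first show that
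$$t(\Pi_\kappa(b))\lesssim GK_0\kappa^\alpha\|b\|\qquad\forall\kappa\in\mathcal D,\ b\in\mathbb R^n. \tag{5}$$

Let $w^0$ vanish outside $\mathcal B$ and satisfy $(M_\kappa w^0)_{\mathcal B}=\kappa b_{\mathcal B}$. The vector $\beta(b):=(\kappa b-M_\kappa w^0)_{\mathcal J}$ is linear in $b$. We have $w:=\Pi_\kappa(b)=w^0+\xi$, where $\xi$ minimizes $\frac12\|\xi\|_\kappa^2-\beta^T\xi_{\mathcal J}$ over $\mathcal C$. Minimizing along rays gives
$$\|\xi\|_\kappa=\omega(b):=\max\{\beta(b)^T\zeta_{\mathcal J}\mid\zeta\in\mathcal C,\ \|\zeta\|_\kappa\le1\},\qquad \omega^2=\beta^T\xi_{\mathcal J}.$$
In particular, $\omega$ is sublinear in $b$. Furthermore,
$$w_{\mathcal J}=\xi_{\mathcal J},\qquad (Mw)_{\mathcal J}=(M_\kappa\xi)_{\mathcal J}-\beta+\kappa(b-w)_{\mathcal J},\qquad\|M_\kappa\xi\|\le\sqrt2\,\omega. \tag{6}$$
From (4) and (6) we get
$$t(w)\le(G+\sqrt2)\,\omega(b)+\|\beta(b)\|+\kappa\|b\|. \tag{7}$$

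Conversely, put $T:=\sqrt n\,t(w)+\kappa\|b\|$. Then $\omega^2\le\|\beta\|T$, and (6) yields $\|\beta\|\le T+\sqrt2\,\omega\le2T+\|\beta\|/2$. Hence $\|\beta\|\le4T$ and $\omega\le2T$. For $b=\pm e_i$ we have $T\le(\sqrt n+1)K_0\kappa^\alpha$. By sublinearity, $\omega(b)+\|\beta(b)\|\lesssim K_0\kappa^\alpha\|b\|$ for all $b$. Now (5) follows from (7).

Next let $\|w\|=1$, and put $\rho:=\|R(w)\|\le\sqrt2$. As is usual in proofs of error bounds, we regard $v:=w-R(w)\in\mathcal C$ as the solution of a perturbed problem. It satisfies (3) with $p:=(M-I)R(w)$, because $Mv+p=Mw-R(w)$. Here $\|p\|\le\rho$.

Expanding $v^T(Mw-R(w))=0$ gives $\det M\le w^TMw\le2\rho$. So there is a largest $\kappa\in\mathcal D$ with $\kappa\le2\rho$, and it satisfies $\kappa\ge\rho/\sqrt2$. Then $v=\Pi_\kappa(b)$ for $b:=v-p/\kappa$, and $\|b\|\le4$. By (5), $t(w)\le t(v)+\rho\lesssim GK_0\rho^\alpha$. □

The next lemma is the only step of the upper bound that needs $\alpha>1/2$.

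**Lemma 3.2** *If $\alpha>1/2$, then $G\lesssim K^\gamma$ with $\gamma:=\dfrac{\alpha}{(1+\alpha)(2\alpha-1)}$.*

**Proof.** Let $0<\kappa\le1/2$, let $w$ attain $G(\kappa)$, and put $v:=\Pi_{2\kappa}(w)$. Optimality of $v$ gives $(w-v)^T(Mv+2\kappa(v-w))\ge0$. Therefore
$$\|w-v\|_{2\kappa}^2\le(w-v)^TMw\le\|w-v\|_{2\kappa},$$
so that $\|w-v\|_{2\kappa}\le1$. By (4), $\|R(v)\|\le\sqrt{2\kappa}$ and $\|v\|\le\|w\|\le\kappa^{-1/2}$. It follows that $t(v)\le\sqrt2K\kappa^{\alpha-1/2}$.

Let $w'$ agree with $w-v$ on $\mathcal B$ and with $w$ elsewhere. Then $w'\in\mathcal C$, $w'_{\mathcal J}=w_{\mathcal J}$ and $\|w'\|_{2\kappa}\le1+\sqrt2\|v_{\mathcal J}\|$. This proves
$$G(\kappa)\le\big(1+2\sqrt n\,K\kappa^{\alpha-1/2}\big)\,G(2\kappa).$$
Put $\kappa_0:=(2\sqrt nK)^{-2/(2\alpha-1)}<1$ and apply this inequality with $\kappa=2^{-i}\kappa_0$ for $i=1,2,\dots$. Since $G(\kappa)\to G$ as $\kappa\to0$, we obtain
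$$G\le G(\kappa_0)\prod_{i\ge1}\big(1+2^{-i(\alpha-1/2)}\big)\lesssim G(\kappa_0).$$

Now let $g:=G(\kappa_0)$ be attained by $w$ at the index $j$. We have $\xi_j\le g\|\xi\|_{\kappa_0}$ on $\mathcal C$, so $w$ minimizes $\frac12\|\xi\|_{\kappa_0}^2-\xi_j/g$ over $\mathcal C$. Thus (3) holds with $p=\kappa_0w-e_j/g$. From $g\le\|w\|\le\kappa_0^{-1/2}$ we get $\|R(w)\|\le\|p\|\le2/g$. Hence
$$g\le t(w)\le K(2/g)^\alpha\kappa_0^{-(1-\alpha)/2},$$
that is, $g^{1+\alpha}\lesssim K^{1+(1-\alpha)/(2\alpha-1)}=K^{\alpha/(2\alpha-1)}$. □

The two lemmas give the positive part of Theorem 1.1 (i).

**Theorem 3.3** *Let $\alpha>1/2$ be rational. For symmetric positive definite problems satisfying (1), $\Lambda$ can be predicted in polynomial time with ratio $r(\alpha)$.*

**Proof.** Convex quadratic programs with rational data can be solved exactly in polynomial time [8]. This yields $z^*$, $\delta$, the polynomially many vectors $\Pi_\kappa(\pm e_i)$, and
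$$G^{-2}=\min_{j\in\mathcal J}\min\{w^TMw\mid w\in\mathcal C,\ w_j=1\}.$$
By Lemmas 3.1 and 3.2, the number $\hat K:=\max\{K_0,G^{1/\gamma}\}$ satisfies $\hat K\lesssim K\lesssim\hat K^{1+\gamma}$, and $1+\gamma=r(\alpha)$. To obtain $\hat\Lambda$, evaluate the maximum in (2) to within 1 with $\hat K$ in place of $K$, and subtract a suitable multiple of $\log_2(2n)$. □

## 4 Lower Bounds for Symmetric Problems

We now prove the hardness statements in Theorem 1.1 (i) and (ii). It is NP-complete to decide whether a graph with vertices $1,\dots,m$ and edge set $E$ has a cut with at least $k$ edges [5]. We may assume $m\ge2$ and $2\le k\le m^2$. For $s=(s_0,\dots,s_m)$ let
$$\varphi(s):=\sum_{\{i,j\}\in E}|s_i-s_j|-(k-1)(s_0)_+-m\sum_{i=1}^m\big[(s_i-2s_0)_++(s_0-s_i)_+\big].$$
This is a variant of the function used in [4]. It can be written as $\varphi(s)=\sum_{j=1}^\nu\sigma_j(h_j^Ts)_+$ with $\nu=2|E|+2m+1$, signs $\sigma_j=\pm1$ and nonzero integer vectors $h_j$. The number $V:=\sum_j\|h_j\|_1\ge\nu$ is $O(m^2)$.

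**Lemma 4.1** *If there is a cut with at least $k$ edges, then*

(Y) $\quad\varphi(\bar s)\ge1$ *for some* $\bar s\in\{1,2\}^{m+1}$.

*Otherwise*

(N) $\quad\varphi(s)\le0$ *for all* $s\in\mathbb R^{m+1}$.

**Proof.** For (Y), take $\bar s_0=1$ and give the values 1 and 2 to the two sides of the cut.

Suppose that all cuts have at most $k-1$ edges. If $s_0\ge0$, the $i$-th bracket is the distance of $s_i$ from $[s_0,2s_0]$. Projecting $s_i$ onto this interval therefore does not decrease $\varphi$. On $[s_0,2s_0]^m$ the first sum is convex, and at the vertices it is at most $(k-1)s_0$. If $s_0<0$, the $i$-th bracket is at least $|s_i-s_0|$, and the triangle inequality gives $\varphi(s)\le0$. □

Fix integers $P,Q\ge2$ with $P/Q=\max\{\alpha,(1-\alpha)/(2\alpha)\}$. For an integer $\ell\ge V$ put
$$a_i:=2^{P(\ell-i)},\qquad d_i:=2^{P\ell+Qi},\qquad i=0,\dots,\ell .$$
Then $a_0=d_0\ge3V$, $a_\ell=1$ and $\sum_{j>i}a_j\le a_i/3$. With $p=(p_0,\dots,p_\ell)$ and the convention $p_{-1}:=0$, define
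$$\psi_s(p_0):=\tfrac12\sum_{j=1}^\nu(h_j^Ts-\sigma_jp_0)_+^2,$$
$$f(s,p):=V^2\|s\|^2+\tfrac12\|p\|^2+\psi_s(p_0)+\tfrac12\sum_{-1\le i<j\le\ell}a_j^2(p_i-p_j)_+^2 .$$
The function $\psi_s$ is convex, its derivative is Lipschitz with constant $\nu$, and $\psi_s'(0)=-\varphi(s)$.

The last sum in $f$ acts in one direction only. A variable $p_i$ can push the later variables up, but they cannot pull it up. The vector $s$ can push $p_0$ above zero only in case (Y).

We pass to the scaled variables $u:=(d_\ell s,d_0p_0,\dots,d_\ell p_\ell)$ and write
$$f(s,p)=F(u)=\tfrac12u^THu+\tfrac12\|(Au)_+\|^2 .$$
Here $H$ is a positive diagonal matrix, and $Au$ has the components $h_j^Ts-\sigma_jp_0$ and $a_j(p_i-p_j)$. All entries of $H$ and $A$ have modulus at most 1 and have $O(\ell)$ bits. The matrix
$$M_0:=\begin{pmatrix}H+A^TA&A^T\\A&I\end{pmatrix}$$
is symmetric and positive definite. It has order $n=\Theta(\ell^2)$ and norm at most $n^2$. In particular $V\le\ell\lesssim1$. Our problem is
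$$M:=M_0/n^2,\qquad x^*:=(e,0),\qquad q:=-Mx^* .$$
Thus $y^*=0$ and $\delta=1/2$. The first block of indices is $\mathcal B$ and the second is $\mathcal J$.

Replacing $M$ by $M_0$ changes $t(w)$ and $\|R(w)\|$ by factors between 1 and $n^2$. We may therefore estimate $K(w)$ using $M_0$. For $w=(u,\xi)$ and $R=R(w)$ we then have
$$\xi=(Au)_-+R_{\mathcal J},\qquad(M_0w)_{\mathcal J}=(Au)_++R_{\mathcal J},\qquad R_{\mathcal B}=\nabla F(u)+A^TR_{\mathcal J}. \tag{8}$$

**Lemma 4.2** *In case (Y) there is a vector $w$ with $w_{\mathcal J}\ge0$, $Mw\ge0$ and $K(w)\gtrsim a_0d_\ell^{2\alpha-1}$.*

**Proof.** Let $\bar\varphi:=\varphi(\bar s)\ge1$, and let $\bar p$ minimize $f(\bar s,\cdot)$. The last sum in $f$ vanishes at $p=\lambda e$ for $\lambda\ge0$, and $\nu+\ell+1\le n$. Hence
$$f(\bar s,0)-\bar\varphi\bar p_0\le f(\bar s,\bar p)\le f(\bar s,\lambda e)\le f(\bar s,0)-\bar\varphi\lambda+\tfrac n2\lambda^2 .$$
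Taking $\lambda=\bar\varphi/n$ gives $\bar p_0\ge1/(2n)$.

We also have $\frac12\|\bar p\|^2+\psi_{\bar s}(\bar p_0)\le\psi_{\bar s}(0)\le2V^2$. So $\|\bar p\|$ and all the numbers $(h_j^T\bar s-\sigma_j\bar p_0)_+$ are at most $2V$. At $(\bar s,\bar p)$ it follows that
$$\nabla_pf=0,\qquad 0\le\nabla_sf=2V^2\bar s+\sum_j(h_j^T\bar s-\sigma_j\bar p_0)_+h_j\le6V^2e .$$

Let $u$ correspond to $(\bar s,\bar p)$ and put $w:=(u,(Au)_-)$. By (8), $R_{\mathcal J}=0$, $M_0w\ge0$ and $\|R\|=\|\nabla F(u)\|\lesssim1/d_\ell$. Moreover $\|w\|\lesssim d_\ell$. The pair $(i,j)=(-1,0)$ gives $t(w)\ge a_0\bar p_0\gtrsim a_0$. □

**Lemma 4.3** *In case (N) it holds that*
$$K\lesssim K_1:=\max_{0\le i\le j\le\ell}\frac{a_id_i^\alpha}{a_j^{2\alpha}d_j^{1-\alpha}} .$$

**Proof.** Let $u\ne0$, $g:=\|\nabla F(u)\|$ and $Y:=\max\{\|s\|,a_0|p_0|,\dots,a_\ell|p_\ell|\}$. We claim that there are indices $0\le i\le j\le\ell$ with
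$$d_ig\gtrsim a_j^2\,Y/a_i,\qquad\|u\|\gtrsim d_j\,Y/a_i. \tag{9}$$
We shall use the bounds $\|\nabla_sf\|\le d_\ell g$ and $|\partial f/\partial p_i|\le d_ig$, together with
$$\frac{\partial f}{\partial p_i}=p_i+\sum_{j>i}a_j^2(p_i-p_j)_+-a_i^2\sum_{-1\le j<i}(p_j-p_i)_++\chi_i. \tag{10}$$
Here $\chi_0=\psi_s'(p_0)$ and $\chi_i=0$ for $i>0$. By (N), $0\le\psi_s'(0)\le V\|s\|$.

*Case 1: $Y=a_ip_i$.* Then $p_i>0$, and $p_j<p_i$ for all $j<i$. So the third term of (10) vanishes. Also $\chi_i\ge0$, since $\psi_s'$ is nondecreasing. Let $j\ge i$ be the largest index with $p_j\ge p_i/2$. Then $\|u\|\ge d_jp_i/2$. If $j=\ell$, (10) gives $d_ig\ge p_i=a_j^2p_i$. If $j<\ell$, it gives $d_ig\ge a_{j+1}^2p_i/2=2^{-2P-1}a_j^2p_i$. Thus (9) holds.

*Case 2: $Y=-a_ip_i$.* The first term of (10) is negative. For $j>i$ we have $(p_i-p_j)_+\le|p_j|\le Y/a_j$, so the second term is at most $a_iY/3$. The summand $j=-1$ shows that the third term is at most $-a_iY$. If $i=0$, then $\chi_0\le\psi_s'(0)\le VY\le a_0Y/3$. Hence $d_ig\ge a_iY/3$. Since $\|u\|\ge d_i|p_i|$, (9) holds with $j=i$.

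*Case 3: $Y=\|s\|$.* The inequality $(a-b)_+a\ge-b^2/4$ and the bound $|p_0|\le Y$ give
$$s^T\nabla_sf\ge2V^2Y^2-\nu p_0^2/4\ge Y^2.$$
So $d_\ell g\ge Y$ and $\|u\|\ge d_\ell Y$, which is (9) with $i=j=\ell$.

From (9) we obtain $Y\lesssim K_1g^\alpha\|u\|^{1-\alpha}$, and this is trivially true for $u=0$. Every component of $Au$ has modulus at most $(V+1)Y$. By (8), any $w=(u,\xi)$ therefore satisfies $t(w)\le(V+1)Y+\|R\|$ and $g\lesssim\|R\|$. The assertion follows, because $\|R\|\lesssim\|w\|$ and the term $i=j=0$ shows that $K_1\ge1$. □

It remains to compare the two bounds.

**Theorem 4.4** *The hardness statements in Theorem 1.1 (i) and (ii) hold, also when only points $z\ge0$ are admitted.*

**Proof.** The definitions of $a_i$ and $d_i$ give
$$\log_2\frac{a_id_i^\alpha}{a_j^{2\alpha}d_j^{1-\alpha}}=i(\alpha Q-P)+j\big(2\alpha P-(1-\alpha)Q\big),$$
$$\log_2\big(a_0d_\ell^{2\alpha-1}\big)=\big(2\alpha P+(2\alpha-1)Q\big)\ell .$$
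For $\alpha\le1/2$ we have $2\alpha P=(1-\alpha)Q$ and $P\ge\alpha Q$. For $\alpha>1/2$ we have $P=\alpha Q$. By (2) and Lemmas 4.2 and 4.3, the number $(1-\alpha)\Lambda$ obeys the following bounds, up to additive terms $O(\log\ell)$:

| | case (N) | case (Y) |
|---|---|---|
| $\alpha\le1/2$ | $\le0$ | $\ge\alpha Q\ell$ |
| $\alpha>1/2$ | $\le(2\alpha^2+\alpha-1)Q\ell$ | $\ge(2\alpha^2+2\alpha-1)Q\ell$ |

Take $\ell:=\max\{V,\ell_0\}$ with a sufficiently large constant $\ell_0$. The problem can then be constructed in polynomial time. Since $n=\Theta(\ell^2)$, the first row proves (ii).

The quotient of the entries in the second row is $r(\alpha)$. Suppose an algorithm has ratio $r<r(\alpha)$. In case (N) its output satisfies $\hat\Lambda\le\Lambda$, and in case (Y) it satisfies $\hat\Lambda\ge\Lambda/r-O(\log\ell)$. For $\ell_0$ large these ranges are disjoint, so the algorithm decides the cut problem.

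Restricting to $z\ge0$ cannot decrease the radius in case (N). In case (Y), the point $z(\lambda w)$ supplied by Lemma 4.2 and Proposition 2.1 is nonnegative. □

## 5 Lower Bounds for Triangular Problems

The theory in [3] covers all column sufficient matrices. We show here that on this class no choice of $\alpha$ allows a constant ratio in polynomial time, unless P = NP.

**Theorem 5.1** *Theorem 1.1 (iii) holds, also when only points $z\ge0$ are admitted.*

**Proof.** Fix a positive integer $N$ such that $(1-\alpha)N$ and $(1-\alpha)N/\alpha$ are integers. Put
$$D:=2^{NV},\qquad T:=D^{1-\alpha},\qquad\vartheta:=D^{-(1-\alpha)/\alpha},$$
so that $\vartheta^\alpha D^{1-\alpha}=1$. For $w=(u,\xi,\zeta,v)\in\mathbb R^{m+1}\times\mathbb R^\nu\times\mathbb R\times\mathbb R$ and $s:=u/D$, define
$$M_0w:=\Big(\vartheta s,\ \ (\xi_j-h_j^Ts)_{j=1}^\nu,\ \ \zeta/T-\sum_j\sigma_j\xi_j,\ \ Tv/D-\zeta\Big).$$
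This matrix is lower triangular with positive diagonal. Its entries have modulus at most 1, and its order is $n=m+\nu+3\le2V$. Again $V\lesssim1$.

Let $M:=M_0/n$ and $q:=-Mx^*$, where $x^*$ equals 1 in the positions of $u,v$ and 0 in those of $\xi,\zeta$. As before, we may estimate $K$ using $M_0$.

In case (Y) take $s=\bar s$, $\xi_j=(h_j^T\bar s)_+$, $\zeta=T\varphi(\bar s)$ and $v=D\varphi(\bar s)$. Then $w\ge0$, $M_0w\ge0$, $\|R(w)\|\lesssim\vartheta$, $\|w\|\lesssim D$ and $t(w)\ge T$. Hence $K(w)\gtrsim T$. We may assume that $m$ is large, by adding isolated vertices. Proposition 2.1 then gives a nonnegative point of failure at distance $\lesssim1/D\le2^{-n/2}$.

In case (N) let $w$ be arbitrary, $\rho:=\|R(w)\|$ and $\Theta:=\rho^\alpha\|w\|^{1-\alpha}\gtrsim\rho$. We have
$$\|s\|\le\min\{\rho/\vartheta,\|w\|/D\}\le\Theta,\qquad|\xi_j-(h_j^Ts)_+|\le\rho .$$
So the $\xi_j$ and their complementary variables have modulus $\lesssim\Theta$. By (N), $\sum_j\sigma_j\xi_j\le\nu\rho$.

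We always have $\zeta\ge-\rho$. If $\zeta>2\rho$, its complementary variable is at most $\rho$, and therefore $\zeta\le(\nu+1)T\rho$. The last row of $M_0$ then also gives $\zeta\le2T\|w\|/D$. Combining the two bounds with the weights $\alpha$ and $1-\alpha$ yields $\zeta\lesssim\Theta$. Hence $\zeta$ and its complementary variable have modulus $\lesssim\Theta$ in all cases. Thus $K\lesssim1$, and $\varepsilon^*\gtrsim1$ by Proposition 2.1. □

Theorems 3.3, 4.4 and 5.1 together prove Theorem 1.1.

**Remark 5.2** The hardness results also cover the other choices offered in [3]. On our instances, the growth functions $\rho_2$ and $\rho_3$ of that paper agree with $\rho$ up to factors $\lesssim1$, by the proof of [3, Corollary 3.4]. If points with $\|y-Mx-q\|\le\eta\|\operatorname{diag}(x)y\|$ are admitted for a fixed $\eta$, then $\|y-Mx-q\|\lesssim\rho(z)$, and so $\|R(x-x^*)\|\lesssim\rho(z)$. In both situations the proof of Proposition 2.1 gives the same bounds in terms of $K$, up to factors polynomial in $n$.

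## 6 Summary and Conclusions

We have determined how accurately the region of identification in [3] can be described by a bound computable in polynomial time. Assuming P ≠ NP, the best ratio for normalized degenerate problems with a symmetric positive definite matrix is $r(\alpha)$ when $\alpha>1/2$. There is no finite ratio when $\alpha\le1/2$, and none for any $\alpha$ when triangular P-matrices are allowed.

Our reductions map graphs without a large cut to problems with a large radius. So in cases (ii) and (iii), unless NP = coNP, the problems with a large radius do not all have short, efficiently checkable proofs that their radius exceeds the small threshold.

These results have three limitations. The hard instances contain exponentially small entries, and we do not know whether the same ratios hold for small integer data. The algorithm uses symmetry, so the best ratio for general monotone problems with $\alpha>1/2$ is open; it is at least $r(\alpha)$. Finally, our statements concern all points of $\mathcal Z_\varepsilon$, or all nonnegative ones, as in the analysis of [3]. The iterates of a particular interior-point method may avoid the points at which the indicator fails.

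## References

[1] R.W. Cottle, J.-S. Pang and R.E. Stone: *The Linear Complementarity Problem.* Academic Press, Boston, 1992.

[2] F. Facchinei, A. Fischer and C. Kanzow: *On the accurate identification of active constraints.* SIAM Journal on Optimization 9, 1998, pp. 14–32.

[3] F. Facchinei, A. Fischer and C. Kanzow: *On the identification of zero variables in an interior-point framework.* SIAM Journal on Optimization 10, 2000, pp. 1058–1078. Numbering refers to the preprint of May 19, 1998.

[4] V. Froese, M. Grillo and M. Skutella: *Complexity of deciding injectivity and surjectivity of ReLU neural networks.* arXiv:2405.19805, 2024.

[5] M.R. Garey, D.S. Johnson and L. Stockmeyer: *Some simplified NP-complete graph problems.* Theoretical Computer Science 1, 1976, pp. 237–267.

[6] T. Illés, J. Peng, C. Roos and T. Terlaky: *A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems.* SIAM Journal on Optimization 11, 2000, pp. 320–340.

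[7] L. Khachiyan: *On the complexity of approximating extremal determinants in matrices.* Journal of Complexity 11, 1995, pp. 138–153.

[8] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan: *The polynomial solvability of convex quadratic programming.* USSR Computational Mathematics and Mathematical Physics 20, 1980, pp. 223–228.

[9] A. Kulmburg and M. Althoff: *On the co-NP-completeness of the zonotope containment problem.* European Journal of Control 62, 2021, pp. 84–91.

[10] X. Li, K. Liu and K. You: *APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs.* arXiv:2606.03862, 2026.

[11] C. Oberlin and S.J. Wright: *Active set identification in nonlinear programming.* SIAM Journal on Optimization 17, 2006, pp. 577–605.

[12] J.F. Peña: *An easily computable upper bound on the Hoffman constant for homogeneous inequality systems.* arXiv:2302.02193, 2023.

[13] J. Peña, J. Vera and L. Zuluaga: *Equivalence and invariance of the chi and Hoffman constants of a matrix.* arXiv:1905.06366, 2019.

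[14] M. Zamani and M. Hladík: *Error bounds and a condition number for the absolute value equations.* arXiv:1912.12904, 2019.
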